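# Exact variable selection by quantile correlation in continuous spline models with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free screening theory assumes that each active predictor is visibly associated with the response. We derive this property for multivariate splines of every degree, when the predictors are Gaussian. A spline is a piecewise polynomial on a finite polyhedral partition, and the response is a strictly increasing transform of a spline plus arbitrary independent noise. We prove that a linear combination of the predictors can be independent of the response only if the corresponding directional derivative of the spline vanishes almost everywhere. For splines of bounded complexity, the association is at least a constant times a power of the mean squared derivative. A stepwise procedure built on two-way quantile tables therefore recovers the active set of any fixed continuous spline when $\log p=o(n)$, provided the response is continuous and the predictor correlation matrix has eigenvalues bounded away from zero. No heredity or detectability condition is imposed, and the cost is linear in $p$. The proof also shows that two splines of Gaussian vectors with the same moments have the same distribution.

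**Keywords:** Quantile correlation; Variable selection; Multivariate spline; Faithfulness; Moment problem.

## 1 Introduction

Since Fan and Lv (2008), ultrahigh dimensional variable selection has relied on statistics that examine one predictor at a time. The manuscript *Quantile correlation-based variable selection*, cited below as QCVS, takes this idea a long way. It applies Pearson's statistic to a quantile table of the response against one predictor. Its stepwise procedure replaces that predictor by a linear residual, so the table remains two-dimensional however many variables have been selected. In simulations it detects even the pure interaction $4X_5X_{10}X_{50}$.

The theory does not explain this success. Condition (C4) of QCVS assumes the marginal signal, and no selection guarantee is given for the stepwise procedure. Zhong *et al.* (2012) and Jiang and Liu (2014) likewise assume that a missing predictor can always be detected. Du *et al.* (2025) assume a second-order signal. Some restriction is necessary: for independent standard normal predictors, $X_2\cos X_1+X_3\sin X_1$ is independent of $X_1$. The question is which regression functions can hide a predictor from a two-way table.

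For a single polynomial $f$ of independent normal variables, the answer is elementary. If $f$ involves $x_1$, then $E(f^2\mid X_1)$ is a nonconstant polynomial. This is the easy case of the unlinking problem of Kagan *et al.* (1973). Xu *et al.* (2016) proved a related faithfulness property for convex regression. The closest work concerns Gaussian multi-index models. Chen and Meka (2020) treated polynomials, Chen *et al.* (2022) ReLU networks without biases, and Damian *et al.* (2025, Proposition 5) continuous piecewise linear functions. These papers show that some new direction becomes visible once the directions already found are used together with the response. They do not show that each relevant direction is visible from the response alone.

In this paper we settle the question for splines of arbitrary degree, with arbitrary knot hyperplanes. With Gaussian predictors, a continuous spline can hide a predictor only through the cancellation between correlated predictors that already occurs in linear regression. Linear residuals remove that cancellation, and exact selection follows.

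The difficulty is that a predictor may act only on a few bounded cells, whose contributions could cancel. They can indeed cancel if the design is uniform or the cell boundaries are curved. To exclude cancellation, we expand the cells into cones in two opposite ways, which reduces the question to a moment problem. The usual determinacy criteria do not apply to that problem, since even the cube of a normal variable is moment-indeterminate (Berg, 1988). We prove uniqueness within the class of measures that arise.

Section 2 describes the model and the procedure. Section 3 states the theorems, and Section 4 gives examples that mark their limits. Section 5 concludes. All proofs are in the Appendix.

## 2 Methodologies

### 2.1 The quantile correlation statistic

Take $n$ observations of a real variable $T$ and the response $Y$. Divide each sample into $D$ groups, where group $s$ contains the ranks in $(n(s-1)/D,\,ns/D]$. If $O_{st}$ are the cell counts, the statistic of QCVS is
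$$\tau=\sum_{s,t=1}^D\frac{(O_{st}-n/D^2)^2}{n/D^2}.$$
For continuous $T$ and $Y$, let $\pi_{st}$ be the cell probabilities defined by the population quantiles. The population version of $\tau/n$ is $\eta(T)=D^2\sum_{s,t}(\pi_{st}-D^{-2})^2$. We also use
$$\Delta(T)=\sup_{t,y}\big|\Pr(T\le t,Y\le y)-\Pr(T\le t)\Pr(Y\le y)\big|.$$
The difference between a copula and the independence copula is 1-Lipschitz in each argument. Rounding to the nearest grid point and applying the Cauchy–Schwarz inequality gives
$$\eta(T)^{1/2}\ge\Delta(T)-1/D.\tag{2.1}$$

### 2.2 Spline models

A function $f$ on $\mathbb R^q$ is a *spline of degree $\ell$ with $N$ knots* if there are $N$ hyperplanes such that, on each open cell of their complement, $f$ is a polynomial of degree at most $\ell$. Derivatives are taken within cells, and continuity is assumed only where stated. The class contains polynomials, tensor-product splines, simplicial finite elements, the MARS models of Friedman (1991) and ReLU networks. It is closed under sums and products.

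Let $\boldsymbol X=(X_1,\dots,X_p)^\top$ have covariance matrix $\Sigma$. We observe independent copies of $(Y,\boldsymbol X)$, where
$$Y=\psi\{f(\boldsymbol X,\boldsymbol\xi)+\varepsilon\}.\tag{2.2}$$
The unobserved vector $\boldsymbol\xi$ allows the predictors to affect the spread and shape of the response. For $T=\boldsymbol v^\top\boldsymbol X$ with unit variance, define its *influence* by
$$I(T)=E\big[\{(\Sigma\boldsymbol v)^\top\nabla_{\boldsymbol x}f(\boldsymbol X,\boldsymbol\xi)\}^2\big].$$
If $\Sigma$ is the identity, then $I(X_k)=E\{(\partial_kf)^2\}$.

### 2.3 A stepwise procedure

For $k\notin\mathcal A$, let $\tau_{k|\mathcal A}$ be the statistic $\tau$ computed from $Y$ and the least squares residuals of $X_k$ on $\boldsymbol X_{\mathcal A}$. Let $T_{k|\mathcal A}$ be the population residual, scaled to unit variance. Fix a threshold $\gamma$ and start from $\mathcal A=\emptyset$.

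*Addition step.* While $\max_{k\notin\mathcal A}\tau_{k|\mathcal A}>\gamma$, add a maximizing index to $\mathcal A$.

*Deletion step.* Return $\widehat{\mathcal S}=\{k\in\mathcal A:\tau_{k|\mathcal A\setminus\{k\}}>\gamma\}$.

*Remark 1.* QCVS restricts additions to predictors that passed a marginal test. We search over all predictors, because correlation can make an active predictor marginally independent of $Y$ even in a linear model.

## 3 Theoretical properties

We use the following conditions.

(C1) $\boldsymbol X\sim N(\boldsymbol 0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix and $p\ge2$.

(C2) In (2.2), $f$ is a spline and $\psi$ is strictly increasing. The vector $\boldsymbol\xi$ is standard normal, and $\boldsymbol X,\boldsymbol\xi,\varepsilon$ are independent.

(C3) $f(\boldsymbol X,\boldsymbol\xi)=g(\boldsymbol U)$, where $\boldsymbol U\sim N(\boldsymbol0,I_d)$ is a linear function of $(\boldsymbol X,\boldsymbol\xi)$. The spline $g$ has degree $\ell$, has $N$ knots, and has polynomial coefficients bounded by $B\ge1$. Also $\Pr(|\varepsilon|\le B)\ge3/4$.

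(C4) The function $f$ depends on $\boldsymbol x$ only through $\boldsymbol x_{\mathcal S}$, where $\mathcal S\neq\emptyset$, and $\min_{k\in\mathcal S}E\{(\partial_kf)^2\}\ge\kappa>0$.

(C5) The distribution of $Y$ is continuous, and $\lambda_{\min}(\Sigma)\ge\lambda>0$.

Every fixed model satisfying (C1)–(C2) satisfies (C3) for some $(d,\ell,N,B)$, so (C3) only records what the constants depend on. The noise needs no moments. Condition (C4) concerns the regression function and says nothing about marginal association. It holds for some $\kappa$ whenever $f$ is continuous and $\mathcal S\ne\emptyset$ is the set of predictors on which $f$ depends.

THEOREM 1. *Suppose (C1)–(C2) hold, and let $T=\boldsymbol v^\top\boldsymbol X$ have unit variance. If $T$ is independent of $Y$, then $I(T)=0$. If $f$ is continuous, the converse also holds.*

There is no genericity assumption. The theorem covers every degree, every placement of the knots and every choice of coefficients.

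COROLLARY 1. *Suppose (C1)–(C2) hold and $f$ is continuous.*

*(a) For $k\notin\mathcal A$, $X_k\perp\!\!\!\perp Y\mid\boldsymbol X_{\mathcal A}$ if and only if $T_{k|\mathcal A}\perp\!\!\!\perp Y$.*

*(b) If $X_k\perp\!\!\!\perp Y$ for each $k\in\mathcal H$, then $\boldsymbol X_{\mathcal H}\perp\!\!\!\perp Y$.*

By (a), conditional independence reduces to a bivariate question, whatever the size of $\mathcal A$. By (b), permuting the responses preserves the joint distribution of the statistics of all marginally independent predictors.

The next theorem gives the strength of the association.

THEOREM 2. *Under (C1)–(C3), there are constants $c_0>0$ and $a_0\ge1$, depending only on $(d,\ell,N,B)$, such that*
$$\Delta(T)\ge c_0\,I(T)^{a_0}$$
*for every linear form $T$ in $\boldsymbol X$ with unit variance.*

The constants do not involve $p$, $\Sigma$, $\psi$ or the number of active predictors. Together with (2.1), this supplies the kind of signal bound that QCVS assumes.

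THEOREM 3. *Suppose (C1)–(C5) hold. Put $\omega=c_0(\lambda^2\kappa)^{a_0}$ and let $0<\delta<1/2$. There is a constant $C$, depending only on $d$, with the following property. If*
$$D\ge2/\omega\qquad\text{and}\qquad CD^4\omega^{-2}\log(p/\delta)\le\gamma\le n\omega^2/64,$$
*then, with probability at least $1-\delta$, the procedure makes at most $m=\lfloor17d/\omega^2\rfloor$ additions and returns $\widehat{\mathcal S}=\mathcal S$. If $\Sigma$ is the identity, then also $\{k:\tau_{k|\emptyset}>\gamma\}=\mathcal S$ on the same event.*

With $D=\lceil2/\omega\rceil$, a sample of order $(\lambda^2\kappa)^{-8a_0}\log(p/\delta)$ suffices. The procedure takes $O(m^2np\log n)$ operations and never enumerates interactions. For consistency, the tuning parameters can be chosen without knowing the model.

COROLLARY 2. *Let $f$ be a fixed continuous spline that depends on exactly the predictors in a fixed nonempty set $\mathcal S$. Fix $\psi$ and the distributions of $\boldsymbol X_{\mathcal S}$ and $\varepsilon$. Suppose (C1), (C2) and (C5) hold with fixed $\lambda$, and $\log p=o(n)$. If $D=\lceil(n/\log p)^{1/10}\rceil$ and $\gamma=(n\log p)^{1/2}$, then $\Pr(\widehat{\mathcal S}=\mathcal S)\to1$.*

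By Fano's inequality, a sample of order $\log p$ is necessary already for $Y=X_k+\varepsilon$ with normal noise and unknown $k$.

The moment result behind Theorem 1 may be of separate interest.

THEOREM 4. *Let $f_1,f_2$ be splines and let $\boldsymbol Z$ be a standard normal vector. If $Ef_1(\boldsymbol Z)^k=Ef_2(\boldsymbol Z)^k$ for all integers $k\ge1$, then $f_1(\boldsymbol Z)$ and $f_2(\boldsymbol Z)$ have the same distribution.*

## 4 Examples

In each example, $Y$ is a function that involves $X_1$ and yet is independent of $X_1$. The predictors are independent, and are standard normal except in Example 2.

*Example 1 (rational pieces).* Let $Y=\{(1-X_1^2)X_2+2X_1X_3\}/(1+X_1^2)$. Given $X_1$, this is standard normal.

*Example 2 (uniform design).* Let $X_1,X_2$ be uniform on $(0,1)$, and let $Y$ be the distance from $X_1+X_2$ to $\{0,1,2\}$. This is a continuous linear spline. Given $X_1$, it is uniform on $(0,1/2)$.

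*Example 3 (curved knots).* Put $A=X_2^2+X_3^2$ and $R=A+X_4^2+X_5^2$, so that $A$ is uniform on $(0,R)$ given $R$. Let $Y$ be the distance from $A+\min(|X_1|,R)$ to $\{0,R,2R\}$. This function is continuous and piecewise quadratic. Given $(X_1,R)$, it is uniform on $(0,R/2)$.

*Example 4 (jumps and ties).* The response $\operatorname{sign}(X_1)X_2$ shows that a predictor acting only through jumps can be missed. The response $\operatorname{sign}(X_1X_2)$ shows that $\psi$ cannot be merely nondecreasing.

## 5 Concluding remarks

For continuous spline models with Gaussian predictors, the signal needed by quantile correlation follows from the model, and two-way tables of linear residuals suffice for exact selection. The constants in Theorem 2 are not explicit and may deteriorate quickly with the complexity of the spline. We do not claim that the dependence on $\kappa$ and $\lambda$ in Theorem 3 is optimal. Finding the best exponent, and characterizing the designs for which Theorem 1 holds, are left open.

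## Appendix

Write $\phi$ for the standard normal density on $\mathbb R^q$. The constants $C$ and $c$ may change from line to line.

Lemmas 1 and 2 concern a signed measure $\nu$ on $[0,\infty)$ of the form
$$\nu(E)=\sum_i\int_{P_i}1\{a_i(z)\in E\}\,b_i(z)\phi(z)\,dz.\tag{A.1}$$
Here the sum is finite, the $P_i$ are polyhedra, and $a_i\ge0$ and $b_i$ are polynomials. Its tail function is
$$G(y)=\nu\{(y,\infty)\}=\int_0^\infty e^{-r}V(y,r)\,dr,$$
where
$$V(y,r)=(2\pi)^{-q/2}\sum_i\int_{P_i\cap\{a_i>y,\ |z|^2/2\le r\}}b_i(z)\,dz.$$
For rational $\varrho>0$, put $G_\varrho(y)=\int_0^{y^\varrho}e^{-r}V(y,r)\,dr$. Since $|V|\le C(1+r)^C$,
$$|G(y)-G_\varrho(y)|\le C\exp(-y^\varrho/2).\tag{A.2}$$

We use two published results. A *Puiseux series* means a real convergent Laurent series in some $y^{-1/m}$ with finitely many positive powers of $y$. Every globally subanalytic function of one variable has this form for large $y$.

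*Integration theorem* (Comte *et al.*, 2000; Cluckers and Miller, 2011). The integral of a polynomial over the bounded fibres of a semialgebraic set is a finite sum of products of globally subanalytic functions of the parameters and logarithms of positive such functions.

*Preparation theorem* (Lion and Rolin, 1997), in two variables. Take finitely many globally subanalytic functions of $(y,r)$. For large $y$, the region $0<r<y^\varrho$ is, apart from finitely many curves, a finite disjoint union of cells
$$r=r_*(y)\pm x,\qquad x_0(y)<x<x_1(y),$$
where $r_*,x_0,x_1$ are Puiseux series and $x_0\ge0$. On each cell, each function equals
$$c(y)\,x^{\alpha}\,W\{y^{-1/m},(x_0/x)^{1/m},(x/x_1)^{1/m}\}.$$
Here $c(y)$ is a Puiseux series and $\alpha$ is rational. The function $W$ is positive and analytic near the closure of the range of its arguments.

LEMMA 1. *If $0<\vartheta<\pi/(2\varrho)$, then $G_\varrho$ extends holomorphically to a sector $\{|y|\ge y_0,\ |\arg y|\le\vartheta\}$ of the Riemann surface of the logarithm, and $|G_\varrho(y)|\le C|y|^C$ there.*

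*Proof.* By the two theorems, on each cell $V$ is a finite sum of terms
$$y^{\alpha'}x^\alpha(\log y)^{k'}(\log x)^k\,W\{y^{-1/m},(x_0/x)^{1/m},(x/x_1)^{1/m}\}$$
with $W$ analytic. We cut the cell into pieces, parametrize each by $0<s<1$, and continue in $y$ with $s$ fixed. It suffices to show that $V\,dx/ds$ has a polynomial bound in $|y|$ that is integrable in $s$, and that $\operatorname{Re}r\ge-C$.

Put $\delta_0=\cos(\varrho\vartheta)/2>0$. A nonnegative Puiseux series $h=O(y^\varrho)$ is either bounded or asymptotic to $cy^\alpha$ with $c>0$ and $0<\alpha\le\varrho$. In both cases, on the sector,
$$\operatorname{Re}h\ge\delta_0|h|-C.\tag{A.3}$$

First consider a piece $x_0'<x<x_1'$ whose endpoints are positive Puiseux series of the same order. Set $x=(1-s)x_0'+sx_1'$. As $|y|\to\infty$ in the sector, the arguments of $W$ converge, uniformly in $s$, to their limits along the real axis. So the integrand continues with a polynomial bound. The value of $r$ is a convex combination of its two endpoint values, and both satisfy (A.3). This handles every cell on which $x_0/x_1$ does not tend to zero.

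If $x_0/x_1\to0$, fix a large $L\ge1/\delta_0$ and cut at $Lx_0$ and $x_1/L$. The outer pieces are empty or of the kind just treated. On the middle piece, set
$$x=(Lx_0)^{1-s}(x_1/L)^s\quad\text{if }x_0>0,\qquad x=sx_1/L\quad\text{if }x_0=0.$$
Then $|x_0/x|\le1/L$ and $|x/x_1|\le1/L$. For large $L$, the Taylor series of $W$ at the origin therefore gives the continuation and a polynomial bound.

When $x_0=0$, that expansion might contain finitely many negative powers of $s$, multiplied by powers of $\log s$. Their coefficients vanish for real $y$, because $V$ is bounded as $s\to0$. Hence they vanish for complex $y$, leaving only integrable powers of $\log s$.

On the middle piece, $x$ satisfies (A.3) uniformly in $s$. Indeed $x_1=O(y^\varrho)$, and for $x_0>0$ we have $x=c(s)y^{\alpha(s)}\{1+o(1)\}$ uniformly, with $c(s)$ positive and bounded and $\alpha(s)\le\varrho$. Let $r_0$ be the lower endpoint of the cell in the variable $r$. According to the sign, $r=r_0+(x-x_0)$ or $r=r_0+(x_1-x)$. The real part of the last summand is at least $(\delta_0-1/L)|x|-C$ or $(\delta_0-1/L)|x_1|-C$, respectively. Thus $\operatorname{Re}r\ge-C$. □

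The next argument is in the spirit of the relative Watson lemma of Malgrange and Ramis (1992).

LEMMA 2. *If $\nu$ has the form (A.1) and $\int y^k\,d\nu=0$ for all integers $k\ge0$, then $\nu=0$.*

*Proof.* We have $\int_0^\infty y^kG(y)\,dy=0$ for all $k\ge0$. Let $b_*$ be the supremum of the $b$ for which $G(y)=O\{\exp(-y^b)\}$. Since the $a_i$ grow polynomially, $b_*>0$.

If $b_*>1/2$, the sine transform of $t\mapsto G(t^2)$ is entire and all its Taylor coefficients vanish. Hence $G=0$. As $\nu$ has total mass zero, $\nu=0$. It remains to exclude $b_*\le1/2$.

Suppose $b_*\le1/2$. Choose a rational $\varrho>b_*$ with $2+1/\varrho>1/b_*$. Then choose $0<\vartheta<\pi/(2\varrho)$ and $0<b_0<b_*$ with
$$\pi/(2b_0)<\pi+\vartheta.$$
Fix $b\in(b_0,b_*)$. For large $R$, put $k=\lfloor\epsilon R^\varrho\rfloor$, with $\epsilon>0$ small, and define
$$H_R(z)=(-z)^{-k}\int_{y_0}^\infty\frac{y^kG_\varrho(y)}{y+z}\,dy,\qquad|\arg z|<\pi.$$
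The constants below do not depend on $R$.

*Step 1: a bound on a wide sector.* Put $E=G-G_\varrho1_{(y_0,\infty)}$. Since $\{y^k-(-z)^k\}/(y+z)$ is a polynomial in $y$, the vanishing moments give
$$H_R(z)=\int_0^\infty\frac{G(y)}{y+z}\,dy-(-z)^{-k}\int_0^\infty\frac{y^kE(y)}{y+z}\,dy.$$
By (A.2), $\int y^k|E|\le(Ck)^{k/\varrho}\le R^k$ if $\epsilon$ is small. Therefore
$$|H_R(z)|\le C/\operatorname{dist}\{z,(-\infty,0]\},\qquad|z|\ge R.\tag{A.4}$$

Because $G_\varrho$ is holomorphic near $(y_0,\infty)$, $H_R$ continues across the cut from both sides, and
$$H_R(ye^{-i\pi})-H_R(ye^{i\pi})=2\pi i\,G_\varrho(y).\tag{A.5}$$
By Lemma 1, repeated use of (A.5) continues $H_R$ to $|z|>y_0$, $|\arg z|<\pi+\vartheta$. Each value of the continuation is a value of the principal branch plus a bounded number of terms $\pm2\pi iG_\varrho$.

Now apply the sub-mean value inequality to $|H_R|^{1/2}$ on unit discs. The square root of the bound in (A.4) is locally integrable. We obtain constants $C_1,M\ge1$ such that
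$$|H_R(z)|\le C_1|z|^M,\qquad|z|\ge2R,\quad|\arg z|\le\pi/(2b_0).\tag{A.6}$$

*Step 2: smallness far out.* By (A.2), $G_\varrho(y)=O\{\exp(-y^b)\}$ on the real axis. For real $z\ge e(Ck)^{1/b}$, it follows that
$$|H_R(z)|\le z^{-k}(Ck)^{k/b}\le e^{-k}.\tag{A.7}$$

*Step 3: propagation.* Put $\zeta=\{z/(2R)\}^{b_0}-1$ and $\Psi(\zeta)=H_R(z)/(C_1z^M)$. By (A.6), $|\Psi|\le1$ on $\operatorname{Re}\zeta\ge0$. By (A.7), $|\Psi|\le e^{-k}$ on a ray $[A,\infty)$ with $A\asymp R^{(\varrho/b-1)b_0}$. The maximum principle in the slit half-plane gives
$$\log|\Psi(\zeta)|\le-\frac{2k}{\pi}\operatorname{Re}\arcsin(\zeta/A).$$

Since $b_0<1/2$, there is a constant $L$ such that the points $z=LRe^{\pm i\pi}$ correspond to two fixed points with $\operatorname{Re}\zeta>0$. At those points the right side is at most $-ck/A$. By (A.5) and (A.2),
$$|G(LR)|\le CR^M\exp(-cR^{b'}),\qquad b'=b+(\varrho-b)(1-b_0/b)<\varrho.$$
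For $b$ close enough to $b_*$ we have $b'>b_*$. This contradicts the definition of $b_*$. □

We turn to the geometry of the cells. Fix a unit vector $u$ and nonzero affine functions $L_j(z)=\alpha_j^\top z+\beta_j$, $1\le j\le N$. Put $h_j=1(L_j>0)$ and $h_J=\prod_{j\in J}h_j$. Let $\mathcal V$ be the span of the $h_J$, with functions identified when they agree almost everywhere. It contains the indicator of every cell.

Call $J$ *free* if the $\alpha_j$, $j\in J$, are linearly independent. For free $J$, let $v_J=\sum_{j\in J}\theta_j\alpha_j$ be the orthogonal projection of $u$ on their span. The *type* of $J$ is
$$(a,c)=\Big(|v_J|^2,\ -\sum_{j\in J}\theta_j\beta_j\Big).$$
Define two cone indicators, with products over $j\in J$:
$$\chi_J^\pm=\prod_{\theta_j\ne0}1(\mp\theta_jL_j>0)\prod_{\theta_j=0}h_j.$$
Let $\mathcal V^\pm_{a,c}$ be the span of the $\chi_J^\pm$ of type $(a,c)$. There are finitely many types. If $a=0$, then $c=0$ and these functions are invariant under translation along $u$. Finally, write
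$$\mathcal F[g](\mu)=\int g(z)\phi(z-\mu u)\,dz.$$
This is entire in $\mu$ when $g$ has polynomial growth.

The reduction to free sets in the next lemma is due to Varchenko and Gelfand (1987). Orienting cones by a direction is the device of Lawrence (1991) and Varchenko.

LEMMA 3. *For either choice of sign, the following hold.*

*(i) $\mathcal V=\sum_{a,c}\mathcal V^\pm_{a,c}$.*

*(ii) $\mathcal V^\pm_{a,c}\subset\mathcal V^\mp_{a,c}+\sum_{a'<a,\,c'}\mathcal V^\mp_{a',c'}$.*

*(iii) Let $w\in\mathcal V^\pm_{a,c}$ and let $g$ be a polynomial. If $a=0$, then $\mathcal F[gw]$ is a polynomial. If $a>0$, then*
$$\mathcal F[gw](\mu)=e^{-a\mu^2/2+c\mu}\sum_{k=0}^{\deg g}\mu^k\int_0^\infty e^{\mp\mu s}\rho_k(s)\,ds,\tag{A.8}$$
*where each $\rho_k$ is analytic on $(0,\infty)$ and integrable against every exponential.*

*(iv) For each type with $a>0$, let $F_{a,c}$ have the form (A.8), with a common sign. Let $F_{0,0}$ be a polynomial. If $\sum F_{a,c}\equiv0$, then every $F_{a,c}\equiv0$.*

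*Proof.* (i) If $J$ is not free, some nontrivial combination $\sum_{j\in J}t_jL_j$ is a constant, which we may take to be nonnegative. The terms with $t_j\neq0$ cannot all be negative. Thus, almost everywhere,
$$\prod_{j\in J:\,t_j>0}(1-h_j)\prod_{j\in J:\,t_j\le0}h_j=0.$$
Expanding the product expresses $h_J$ through the $h_{J'}$ with $J'\subsetneq J$. Hence the $h_J$ with $J$ free span $\mathcal V$.

Up to sign, $\chi_J^\pm$ equals $h_J$ plus a combination of the $h_{J'}$ with $J'\subsetneq J$. By induction, $h_J$ is a combination of the $\chi_{J'}^\pm$ with $J'\subset J$.

(ii) In $\chi_J^\pm$, write each factor with $\theta_j\ne0$ as one minus the opposite indicator, and expand. One term is $\chi_J^\mp$, up to sign. Every other term is a combination of functions $\chi_{J'}^\mp$, where $J'\subset J$ omits an index with $\theta_j\ne0$. For such $J'$, the vector $v_J$ lies outside the span of $\{\alpha_j:j\in J'\}$. Therefore $|v_{J'}|<|v_J|$.

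(iii) The function $\chi_J^\pm$ is invariant along $v'=u-v_J$. Hence
$$\mathcal F[g\chi_J^\pm](\mu)=e^{-a\mu^2/2}\int g(z+\mu v')\chi_J^\pm(z)e^{\mu v_J^\top z}\phi(z)\,dz.$$
This proves the claim for $a=0$. For $a>0$, on the cone we have $v_J^\top z=c\mp s$, where $s=\sum_j|\theta_jL_j(z)|$. Use the variables $|\theta_jL_j|$ with $\theta_j\ne0$ as some of the coordinates, and write them as $s$ times a point of the unit simplex. Include the other $L_j$, $j\in J$, among the remaining coordinates.

Expand $g(z+\mu v')$ in powers of $\mu$, and integrate over the simplex and the remaining coordinates. The domain does not depend on $s$, and these Gaussian integrals converge locally uniformly for complex $s$. This gives (A.8) with each $\rho_k$ entire. Integrability follows from the Gaussian tails.

(iv) Replacing $\mu$ by $-\mu$ if necessary, take the upper sign. Group the sum as $\sum_ae^{-a\mu^2/2}M_a(\mu)$. On $\operatorname{Re}\mu\ge0$,
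$$|M_a(\mu)|\le C(1+|\mu|)^Ce^{C\operatorname{Re}\mu}.$$
Suppose $a$ is the smallest value with $M_a\not\equiv0$. Then $Q(\mu)=M_a(\mu)e^{-C\mu}(1+\mu)^{-C}$ is bounded on the half-plane, and is $O(e^{-\epsilon\mu^2})$ on the positive axis for some $\epsilon>0$. For $t>0$, the Phragmén–Lindelöf theorem in the two quadrants shows that $e^{t\mu}Q(\mu)$ is bounded on the half-plane. It is therefore bounded by $\sup_{\operatorname{Re}\mu=0}|Q|$. Letting $t\to\infty$ gives $Q\equiv0$, a contradiction. So every $M_a$ vanishes.

For $a>0$, $M_a$ is the Laplace transform of a sum of distributions $\sum_c\Lambda_c$, which must then be zero. Each $\Lambda_c$ is supported on $[-c,\infty)$ and is an analytic function on $(-c,\infty)$. Take the largest $c$ with $\Lambda_c\ne0$. Near $-c$ the other terms vanish, so $\Lambda_c$ vanishes there too. By analyticity it vanishes everywhere, a contradiction. □

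The next lemma is the central step. It allows signed weights, which will be needed for Theorem 2.

LEMMA 4. *Let $f_1,\dots,f_r$ be polynomials and put $\mathcal D=\{i:\partial_uf_i\not\equiv0\}$. Let $w=(w_1,\dots,w_r)\in\mathcal V^r$. If $\sum_i\mathcal F[f_i^{2k}w_i]$ is constant for every $k\ge1$, then*
$$m_w:=\sum_{i\in\mathcal D}\mathcal F[w_i]\equiv0.$$

*Proof.* Let $\mathcal K$ be the space of all $w$ satisfying the hypothesis. Call $w$ *homogeneous* if all its coordinates lie in a single space $\mathcal V_{a,c}^\pm$. By Lemma 3(i), for either sign, $w$ is a sum of homogeneous vectors of that sign and of distinct types. By Lemma 3(iii)–(iv), if $w\in\mathcal K$, then every summand in any such decomposition belongs to $\mathcal K$.

*Step 1: type $(0,0)$.* Suppose $w\in\mathcal K$ has this type. Define
$$\nu_\mu(E)=\sum_i\int1\{f_i(z+\mu u)^2\in E\}\,w_i(z)\phi(z)\,dz.$$
The $w_i$ are invariant along $u$, so the $k$th moment of $\nu_\mu$ is $\sum_i\mathcal F[f_i^{2k}w_i](\mu)$. This is constant for $k\ge1$, and the total mass is also constant. Lemma 2 gives $\nu_\mu=\nu_0$ for every real $\mu$.

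For $i\in\mathcal D$, $f_i(z+\mu u)^2\to\infty$ for almost every $z$ as $\mu\to\infty$. The other terms do not depend on $\mu$. Testing against continuous functions of compact support shows that the terms with $i\in\mathcal D$ contribute the zero measure to $\nu_0$. Their total mass is the constant $m_w$, so $m_w\equiv0$.

*Step 2: descent.* Suppose the lemma fails. Then some homogeneous $w\in\mathcal K$ has $m_w\not\equiv0$. Choose one, among both signs, whose type $(a,c)$ has the smallest $a$. By Step 1, $a>0$.

By Lemma 3(ii), $w$ is the sum of a vector $w'$ of the same type and opposite sign, and vectors of that opposite sign with smaller $a$. All the summands lie in $\mathcal K$. Minimality gives $m_w=m_{w'}$. By (A.8) with $g=1$, there are $\rho$ and $\rho'$ such that
$$e^{a\mu^2/2-c\mu}m_w(\mu)=\int_0^\infty e^{-\mu s}\rho(s)\,ds=\int_0^\infty e^{\mu s}\rho'(s)\,ds.$$
The identity extends to imaginary $\mu$. Thus two integrable functions supported on opposite half-lines have the same Fourier transform. Both vanish, so $m_w\equiv0$, a contradiction. □

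LEMMA 5. *Let $\Theta$ be a compact semialgebraic set, and let $F,S:\Theta\to[0,\infty)$ be Hölder continuous. Suppose $F\le RS$ for a semialgebraic function $R:\Theta\to[0,\infty)$. Then $S\ge cF^a$ for some $c>0$ and $a\ge1$.*

*Proof.* We use induction on $\dim\Theta$ and standard facts on semialgebraic functions (Bochnak *et al.*, 1998). The function $R$ is continuous outside a closed semialgebraic set $\Theta'$ of smaller dimension. If $\Theta'$ is empty, then $R$ is bounded and we are done.

Otherwise, let $t=\operatorname{dist}(\theta,\Theta')$. The maximum of $R$ over the points at distance at least $t>0$ from $\Theta'$ is finite and semialgebraic in $t$. Hence $R(\theta)\le Ct^{-M}$ for some $M$.

By induction, $S\ge c'F^{a'}$ on $\Theta'$. Choose $b$ large and $\epsilon$ small. If $t\le\epsilon F(\theta)^b$, compare $\theta$ with a nearest point of $\Theta'$. Hölder continuity gives $S(\theta)\ge cF(\theta)^{a'}$. If $t>\epsilon F(\theta)^b$, then $S(\theta)\ge cF(\theta)^{1+bM}$. Since $F$ is bounded, the larger exponent works in both cases. □

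LEMMA 6. *Suppose (C1) holds and $Y$ is continuous. Let $m\ge0$ and $0<\delta<1/2$, and put $e_n=\{(m+1)\log(p/\delta)/n\}^{1/2}$. There are absolute constants $c,C$ such that, if $e_n\le c$, then with probability at least $1-\delta$,*
$$\big|(\tau_{k|\mathcal A}/n)^{1/2}-\eta(T_{k|\mathcal A})^{1/2}\big|\le CD^2e_n\qquad\text{for all }|\mathcal A|\le m,\ k\notin\mathcal A.$$

*Proof.* There are at most $2p^{m+1}$ pairs $(\mathcal A,k)$. For each pair, the sets $\{\boldsymbol v^\top\boldsymbol x\le s,\ y\le t\}$ with $\boldsymbol v$ supported on $\mathcal A\cup\{k\}$ have VC dimension $O(m+1)$. The uniform law for VC classes (van der Vaart and Wellner, 1996), the bounded differences inequality and a union bound apply. With probability at least $1-\delta/2$, the empirical probabilities of all these sets are within $Ce_n$ of the true ones.

The population residual is normal and independent of $\boldsymbol X_{\mathcal A}$. Whiten $\boldsymbol X_{\mathcal A}$, and let $W$ be the resulting design matrix. Given $W$, the standardized least squares error is $N\{\boldsymbol0,(W^\top W)^{-1}\}$. Use the usual tail bounds for a chi-square variable and for the smallest singular value of a Gaussian matrix. With probability at least $1-\delta/2$, every fitted residual, viewed as a linear form in $\boldsymbol X$, then makes an angle at most $Ce_n$ with $T_{k|\mathcal A}$ in $L^2$.

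Two standard normal forms $T,T'$ at angle $\vartheta$ satisfy $\Pr\{1(T\le s)\ne1(T'\le s)\}\le\vartheta/\pi$ for every $s$. So their copulas with $Y$ differ by at most $\vartheta/\pi$. There are almost surely no ties, and the uniform law puts the population levels of all sample quantiles within $Ce_n$ of their nominal levels. Thus $|O_{st}/n-\pi_{st}|\le Ce_n$ for every cell. The triangle inequality in $\mathbb R^{D^2}$ finishes the proof. □

**Proof of Theorem 1.** Put $\boldsymbol Z=(\Sigma^{-1/2}\boldsymbol X,\boldsymbol\xi)$ and $u=(\Sigma^{1/2}\boldsymbol v,\boldsymbol0)$, and regard $f$ as a spline in $\boldsymbol Z$. Then $T=u^\top\boldsymbol Z$ and $I(T)=E\{(\partial_uf)^2\}$.

If $T$ is independent of $Y$, it is independent of $f+\varepsilon$. Writing $\varphi_\varepsilon$ for the characteristic function of $\varepsilon$, we get
$$E(e^{\mu T-\mu^2/2}e^{itf})\,\varphi_\varepsilon(t)=E(e^{itf})\,\varphi_\varepsilon(t).$$
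Divide by $\varphi_\varepsilon(t)$ near $t=0$ and differentiate at zero. This shows that $\mathcal F[f^{2k}]$ is constant for all $k$. Apply Lemma 4, with $w_i$ the cell indicators and $f_i$ the polynomial pieces. It gives $\Pr(\partial_uf\ne0)=m_w(0)=0$.

Conversely, let $f$ be continuous with $I(T)=0$. Then $f$ is constant on almost every line parallel to $u$, and so on every such line. Thus $f$ depends only on the projection of $\boldsymbol Z$ on $u^\perp$, which is independent of $T$. □

**Proof of Corollary 1.** (a) Let $u$ be the direction of $T=T_{k|\mathcal A}$. If $T\perp\!\!\!\perp Y$, the preceding proof shows that $f$ is a function of the projection of $\boldsymbol Z$ on $u^\perp$. So is $\boldsymbol X_{\mathcal A}$. Hence $T\perp\!\!\!\perp(Y,\boldsymbol X_{\mathcal A})$, which gives the conditional independence. Conversely, conditional independence and $T\perp\!\!\!\perp\boldsymbol X_{\mathcal A}$ imply $T\perp\!\!\!\perp Y$.

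(b) The function $f$ is invariant along the direction of each $X_k$, $k\in\mathcal H$. It therefore depends only on the projection of $\boldsymbol Z$ orthogonal to their span. □

**Proof of Theorem 2.** Represent $\boldsymbol U$ as the first $d$ coordinates of a standard normal $\boldsymbol Z\in\mathbb R^{d+1}$, with $T=u^\top\boldsymbol Z$ and $|u|=1$. By the chain rule, $I(T)=E\{(\partial_ug)^2\}$.

Index the cells by their sign patterns $i\in\{0,1\}^N$, allowing empty cells, and let $g_i$ be the pieces. Let $\theta$ collect $u$, the coefficients of the $g_i$, and the knots normalized by $|\alpha_j|^2+\beta_j^2=1$. It lies in the compact semialgebraic set $\Theta$ defined by these normalizations and the bound $B$. Let $H_j$ denote the $j$th Hermite polynomial.

*Step 1: a finite-dimensional representation.* Fix a free set $J$ with Gram matrix $\Gamma=(\alpha_j^\top\alpha_k)_{j,k\in J}$. For $M\subset J$, let $\Phi^M(\beta)=\int h_M\phi$, which is the $N(\boldsymbol0,\Gamma_{MM})$ distribution function. For $A\subset J$, put $\partial_A=\prod_{j\in A}\partial/\partial\beta_j$.

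The derivative $\partial_A\Phi^M$ is zero unless $A\subset M$. In that case it is a normal density times a conditional normal distribution function. Differentiating this product gives, for $j\in A$,
$$\frac{\partial}{\partial\beta_j}\partial_A\Phi^M=-(\Gamma_{AA}^{-1}\beta_A)_j\,\partial_A\Phi^M-\sum_{k\in J\setminus A}(\Gamma_{kA}\Gamma_{AA}^{-1})_j\,\partial_{A\cup\{k\}}\Phi^M.\tag{A.9}$$
This is the known differential system for orthant probabilities; see Koyama and Takemura (2015). Its coefficients do not depend on $M$.

Expand a polynomial $Q$ in Hermite polynomials. Then $\int Qh_M\phi$ is a combination of derivatives of $x\mapsto\int h_M(z+x)\phi(z)\,dz$ at zero, and hence of derivatives of $\Phi^M$. By (A.9),
$$\int Qh_M\phi=\sum_{A\subset J}c_{J,A}(Q)\,\partial_A\Phi^M(\beta).\tag{A.10}$$
The $c_{J,A}(Q)$ do not depend on $M$. They are polynomials in the coefficients of $Q$, the knot parameters, and the entries of the inverse Gram matrices.

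Consider weights $w_i=\sum_{J\text{ free}}\sum_{M\subset J}t_{i,J,M}h_M$, and put $x_{i,J,A}=\sum_Mt_{i,J,M}\,\partial_A\Phi^M(\beta)$. The matrix $(\partial_A\Phi^M)_{A,M\subset J}$ is triangular with positive diagonal, so every real vector $x$ arises in this way. By the proof of Lemma 3(i), the true cell indicators are among these weights. By (A.10), there are vectors $m_{jk}$ and $e$ with
$$m_{jk}^\top x=\sum_i\int H_j(u^\top z)g_i^{2k}w_i\phi,\qquad e^\top x=\sum_{i:\,\partial_ug_i\not\equiv0}\int w_i\phi.$$

*Step 2: finitely many moments suffice.* The number $m_{jk}^\top x$ is the $j$th derivative at zero of the entire function $\sum_i\mathcal F[g_i^{2k}w_i]$. By Lemma 4, if it vanishes for all $j,k\ge1$, then $e^\top x=0$. Hence $e$ lies in the span of the $m_{jk}$.

Partition $\Theta$ into finitely many semialgebraic sets, according to which sets $J$ are free and which $\partial_ug_i$ vanish identically. On each part, $e$ is constant. The entries of $m_{jk}$ are fixed polynomials in $\theta$ and the entries of the inverse Gram matrices. By Hilbert's basis theorem, finitely many of these polynomial vectors generate the module generated by all of them. So there is one $K$ such that, for every $\theta\in\Theta$,
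$$e=\sum_{j,k=1}^Kr_{jk}m_{jk}$$
for some real $r_{jk}$. The minimum $R(\theta)$ of $\sum|r_{jk}|$ is finite and semialgebraic. Taking the true cell indicators as weights gives
$$\Pr(\partial_ug\ne0)\le R(\theta)S(\theta),\qquad S(\theta)=\max_{1\le j,k\le K}\big|E\{H_j(T)g^{2k}\}\big|.$$
By the Cauchy–Schwarz inequality, $I^2\le CRS$.

If a normalized knot moves by $t$, its indicator changes only where $|L_j(\boldsymbol Z)|\le t(1+|\boldsymbol Z|)$. This event has probability at most $Ct^{1/2}$, because $\Pr(|L_j(\boldsymbol Z)|\le s)\le Cs$ uniformly over normalized knots. Hence $I^2$ and $S$ are Hölder continuous on $\Theta$. Lemma 5 gives
$$S\ge cI^{2a}.\tag{A.11}$$

*Step 3: from moments to $\Delta=\Delta(T)$.* If $\Delta=0$, Theorem 1 applies, so assume $\Delta>0$. For $1\le j\le K$, put
$$A_j(y)=E\{H_j(T)1(g+\varepsilon\le y)\},\qquad M_j(t)=E\{H_j(T)e^{itg}\}.$$
Hoeffding's covariance identity gives
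$$|A_j(y)|\le\int|H_j'(s)|\min\{\Delta,\Pr(T>|s|)\}\,ds\le C\Delta^{1/2}.$$
Since $E\{H_j(T)1(\varepsilon\le y)\}=0$, we also have $\|A_j\|_1\le E|H_j(T)g|\le C$. Thus $\|A_j\|_2^2\le C\Delta^{1/2}$.

The Fourier transform of $A_j$ has modulus $|\varphi_\varepsilon(t)M_j(t)/t|$. For $|t|\le1/B$, (C3) gives $|\varphi_\varepsilon(t)|\ge\frac34\cos1-\frac14>0$. By Plancherel's theorem,
$$\int_{-1/B}^{1/B}|M_j(t)|^2\,dt\le C\Delta^{1/2}.$$
The derivative of order $2K+1$ of $M_j$ is uniformly bounded. Taylor's theorem and the equivalence of norms on polynomials of degree $2K$ give, for $0<h\le1/B$,
$$h^{2K}S\le C\big(\Delta^{1/4}h^{-1/2}+h^{2K+1}\big).$$
Take $h=\Delta^{1/(8K+6)}/B$. Then $S\le C\Delta^{1/(8K+6)}$, and (A.11) completes the proof. □

**Proof of Theorem 3.** Suppose $\mathcal R=\mathcal S\setminus\mathcal A$ is nonempty, and let $\Omega=\operatorname{Cov}(\boldsymbol X\mid\boldsymbol X_{\mathcal A})$. The columns of $\Omega$ indexed by $\mathcal A$ vanish. Also $\Omega_{kk}\le1$ and $\lambda_{\min}(\Omega_{\mathcal R\mathcal R})\ge\lambda$. Therefore
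$$\sum_{k\in\mathcal R}I(T_{k|\mathcal A})\ge E|\Omega_{\mathcal R\mathcal R}\nabla_{\mathcal R}f|^2\ge\lambda^2\kappa|\mathcal R|.$$
By Theorem 2, some $k\in\mathcal R$ has $\Delta(T_{k|\mathcal A})\ge\omega$. In particular $\omega\le1$. By (2.1),
$$\max_{k\in\mathcal S\setminus\mathcal A}\eta(T_{k|\mathcal A})^{1/2}\ge\omega/2.\tag{A.12}$$
If instead $\mathcal S\subset\mathcal A$, every $T_{k|\mathcal A}$ is independent of $(\boldsymbol X_{\mathcal S},\boldsymbol\xi,\varepsilon)$, so $\eta(T_{k|\mathcal A})=0$.

For $C$ large enough, Lemma 6 applies with $m=\lfloor17d/\omega^2\rfloor$, and its error is at most $(\gamma/n)^{1/2}\le\omega/8$. We work on its event. If $|\mathcal A|\le m$ and $\mathcal S\subset\mathcal A$, the additions stop. If $|\mathcal A|\le m$ and $\mathcal S\not\subset\mathcal A$, then (A.12) forces an addition, and the added residual $T$ has $\eta(T)^{1/2}\ge\omega/4$.

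We count the additions by an energy argument, as in Wang's (2009) analysis of forward regression. Put $\rho=|\operatorname{Cov}(\boldsymbol U,T)|$. The response is a function of $\boldsymbol U$ and independent noise. The data processing inequality for chi-square divergence therefore gives $\eta(T)\le\rho^2/(1-\rho^2)$. Hence $\rho^2\ge\omega^2/17$ at each addition. The added population residuals are orthonormal, so Bessel's inequality bounds the sum of their $\rho^2$ by $d$. An $(m+1)$th addition is thus impossible, and the final $\mathcal A$ contains $\mathcal S$.

For $k\in\mathcal S$, (A.12) applied to $\mathcal A\setminus\{k\}$ shows that $k$ is retained. For $k\in\mathcal A\setminus\mathcal S$, we have $\eta(T_{k|\mathcal A\setminus\{k\}})=0$, so $k$ is deleted.

Finally, let $\Sigma$ be the identity. Then $I(X_k)\ge\kappa\ge\lambda^2\kappa$ for $k\in\mathcal S$, and $\eta(X_k)=0$ for $k\notin\mathcal S$. The same bounds give the last assertion. □

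**Proof of Corollary 2.** Take $\boldsymbol U=(\Sigma_{\mathcal S\mathcal S}^{-1/2}\boldsymbol X_{\mathcal S},\boldsymbol\xi)$. Conditions (C3)–(C4) then hold with fixed constants, so $\omega$ is fixed. Put $r_n=n/\log p\to\infty$ and $\delta=\exp(-r_n^{1/20})$. Then $D\to\infty$, $\gamma=o(n)$, and $D^4\log(p/\delta)=O(r_n^{9/20}\log p)=o(\gamma)$. Theorem 3 applies for large $n$. □

**Proof of Theorem 4.** Let $\sigma$ be the difference of the two distributions. The images of $d\sigma(y)$ and $y\,d\sigma(y)$ under $y\mapsto y^2$ have the form (A.1), and all their moments vanish. By Lemma 2 both are zero. Hence the even and odd parts of $\sigma$ vanish. □

## References

Berg, C. (1988). The cube of a normal distribution is indeterminate. *Ann. Probab.* **16**, 910–913.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, S., Klivans, A. R. and Meka, R. (2022). Learning deep ReLU networks is fixed-parameter tractable. *Proc. 62nd IEEE Symp. Found. Comput. Sci.*

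Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. *Proc. 33rd Conf. Learning Theory*.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* **156**, 311–348.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44**, 884–888.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Du, J., Li, Z., Gu, Z. and Feng, L. (2025). A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc.* B **70**, 849–911.

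Friedman, J. H. (1991). Multivariate adaptive regression splines. *Ann. Statist.* **19**, 1–67.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**, 1751–1786.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Koyama, T. and Takemura, A. (2015). Calculation of orthant probabilities by the holonomic gradient method. *Japan J. Ind. Appl. Math.* **32**, 187–204.

Lawrence, J. (1991). Polytope volume computation. *Math. Comp.* **57**, 259–271.

Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* **47**, 859–884.

Malgrange, B. and Ramis, J.-P. (1992). Fonctions multisommables. *Ann. Inst. Fourier* **42**, 353–368.

QCVS. Quantile correlation-based variable selection. Manuscript submitted to *J. Bus. Econ. Stat.*

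van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Varchenko, A. N. and Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* **21**, 255–270.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Am. Statist. Assoc.* **104**, 1512–1524.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *Ann. Statist.* **44**, 2624–2660.

Zhong, W., Zhang, T., Zhu, Y. and Liu, J. S. (2012). Correlation pursuit: forward stepwise variable selection for index models. *J. R. Statist. Soc.* B **74**, 849–870.
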